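# Revealed Intractability: When Every Game That Explains the Data Is Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Nash equilibria are hard to compute, yet utilities that explain an observed equilibrium are easy to find. Since these utilities are far from unique, one may hope that some explanation always has equilibria that are easy to compute. We show that this hope fails. We construct polynomial-size data sets of strict pure choices such that every succinct graphical game consistent with them, whatever its graph and payoffs, has PPAD-hard subgames. When the directed graph is known, we classify the two-action best-response rules for which this can happen: the only exceptions are rules that are all monotone or all affine. For two players with $m$ actions and no assumed structure, payoffs of $O(m\log m)$ bits always allow a tractable explanation, while on some data every explanation with payoffs of $m^{1-\gamma}$ bits is PPAD-hard. The intractability of Nash equilibrium can therefore be established from behavior, without measuring any payoff.

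## 1 Introduction

A standard objection to Nash equilibrium as a theory of behavior is that players cannot be expected to compute one. The hardness proofs behind this objection choose the payoffs of the game with great care. In applications, however, payoffs are not observed. They are inferred from play.

Kuleshov and Schrijvers [14] showed that this inference takes polynomial time in succinct games of known structure. They proposed using it to validate behavioral models and, more ambitiously, to forecast play in new situations. Both uses raise a further question. Among the many utilities that fit the data, can we always choose some whose equilibria are easy to compute?

For a single consumer the answer is yes. Echenique, Golovin and Wierman [12] proved that every rationalizable set of purchases is explained by a utility function that is easy to maximize on every budget. If the same held for games, no experiment could distinguish Nash players from efficient Nash players, and an analyst could always fit a model that she can solve.

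There is reason to expect this when the observed play is pure. Such data reveal only which of two actions a player prefers. They say nothing about the strength of the preference, which is what determines mixed equilibria. The analyst may also add edges to the game that no observation calls for. We show that all this freedom is not enough.

### 1.1 Our Contributions

We observe the same players under different menus of available actions, and every observation is a strict pure equilibrium. We ask whether some game that explains these data can be solved efficiently on every menu. We obtain three main results.

- **Known graph.** For two-action games on a given directed graph, we prove a dichotomy. If the best-response rules are all monotone or all affine, a tractable explanation exists. Every other finite set of rules produces data for which all explanations are PPAD-hard. Hardness also holds for undirected graphical, polymatrix and hypergraphical games of bounded degree. See Section 4.
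- **Unknown graph.** There are data that a game with two neighbors per player explains, and for which every polynomial-size graphical explanation, on any graph and with any payoffs, is PPAD-hard. The hard menus can be sampled without looking at the explanation. This is our main theorem. See Section 5.
- **Two players.** With $m$ actions and no assumed structure, there are data for which every explanation with payoffs of $m^{1-\gamma}$ bits is PPAD-hard, for any fixed $\gamma\in(0,1)$. The exponent is optimal, since $O(m\log m)$ bits always suffice for a tractable explanation. See Section 6.

We leave two cases open. One is three or more players with many actions and no restriction on structure or payoffs. The other is an unknown graph when each player is observed to influence only a few others; the directed graph of Section 5 has players who influence many.

### 1.2 Related Work

**Theoretical Computer Science.** Kalyanaraman and Umans [13] and Kuleshov and Schrijvers [14] study the cost of finding a rationalization. We study the cost of solving one. Computing Nash equilibria is PPAD-hard [10, 8], even for win-lose games [1] and under random noise of constant magnitude [6]. In those results the reduction sets the payoffs, up to noise. In ours an adversary sets them, subject only to sign constraints. We reduce from the Pure-Circuit problem of Deligkas et al. [11]. Its logical gates are already ordinal, and our main new tool is an ordinal implementation of its purification gate.

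**Economics.** Our model of data goes back to Sprumont [21]. The closest earlier work is by Barman, Bhaskar, Echenique and Wierman, who carried the question of [12] to bimatrix games with rank as a proxy for complexity. They showed that strict pure data can force rank $\Omega(\sqrt m)$ [4], and gave conditions under which mixed data have low-rank explanations [5]. High rank does not imply hardness. Indeed, the data of [4] have tractable explanations by Proposition 6.1. Camara [7] studies how tractability restricts a single agent's choices under risk.

**Estimation.** Barbara et al. [3] determine how many samples are needed to estimate the set of payoffs consistent with equilibrium play. Our results show that a set of consistent payoffs can consist entirely of hard games.

**Ordinal and Tropical Games.** Conitzer [9] studies mediated equilibria that are valid for all utilities consistent with given ordinal preferences. Allamigeon, Gaubert and Meunier [2] solve bimatrix games with widely separated payoffs in polynomial time. Our two-player upper bound is a direct application of their result.

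## 2 Preliminaries

A game $G=[(A_i)_{i=1}^N,(u_i)_{i=1}^N]$ has finite action sets and integer payoffs; rational payoffs can be rescaled. Its *stakes* $U$ are the largest difference between two payoffs of the same player.

A *menu* is a product $B=\times_i B_i$ of nonempty sets $B_i\subseteq A_i$, and $G|B$ is the corresponding subgame. Player $i$ is *pinned* if $|B_i|=1$ and *free* otherwise. An *$\varepsilon$-equilibrium* of $G|B$ is a profile of independent mixed strategies in which every action played with positive probability is within $\varepsilon$ of a best response in the menu. This is the usual well-supported notion.

In a *graphical game*, $u_i$ is a table indexed by the actions of $i$ and of a set of other players, its *neighbors*. The graph is directed unless we say otherwise. When all action sets are $\{0,1\}$, the *gain* of player $i$ is

$$\Delta_i(\mathbf a)=u_i(1,\mathbf a_{-i})-u_i(0,\mathbf a_{-i}).$$

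We write $p_i$ for the probability that $i$ plays 1, and extend $\Delta_i$ multilinearly to $\mathbf p$. In an $\varepsilon$-equilibrium, $0<p_i<1$ implies $|\Delta_i(\mathbf p)|\le\varepsilon$.

An instance of Pure-Circuit is a set of nodes and gates, possibly with cycles. Each gate involves three distinct nodes, and each node is the output of exactly one gate. A solution gives each node a value in $\{0,1,\bot\}$ subject to the following constraints.

- A NOR gate has two inputs and one output. If both inputs are 0, the output is 1. If either input is 1, the output is 0.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

**Theorem 2.1** ([11, Theorem 2.1])**.** *Pure-Circuit is PPAD-complete.*

## 3 Tractable Explanations

### 3.1 Data and Non-Degeneracy

A *data set* $D$ is a list of observations $(B^l,\mathbf a^l)_{l=1}^L$, each consisting of a menu and a joint action in it. Constant payoffs make every observation an equilibrium. Following [4], we exclude such explanations by requiring strictness.

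**Condition 1** (Strictness)**.** *A game $G$ rationalizes $D$ if every $\mathbf a^l$ is a strict Nash equilibrium of $G|B^l$.*

The data thus never certify that two payoffs are equal, nor bound the ratio of two gains.

### 3.2 Best-Response Networks

A *network* assigns to each two-action player $i$ a *rule* $f_i$, which is a Boolean function of the actions of some other players, its *arguments*.

Let $H$ be a graph in which every argument of a player is one of its neighbors. The *data of the network on $H$* contain one observation for each player $i$ and each assignment to its neighbors. The neighbors are pinned to that assignment, all remaining players except $i$ are pinned to 0, and $i$ is observed to play the value of $f_i$. A game on $H$ rationalizes these data exactly when each $\Delta_i$ is positive where $f_i=1$ and negative where $f_i=0$.

### 3.3 The Revealed Intractability Problem

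**Definition 3.1.** *A sequence of games $(G_n)$ of size $\mathrm{poly}(n)$ is* tractable *if some algorithm, given $G_n$, a menu $B$ and $\varepsilon$, finds an $\varepsilon$-equilibrium of $G_n|B$ in time $\mathrm{poly}(n,\log(1/\varepsilon))$. The algorithm may use $\mathrm{poly}(n)$ bits of advice for each $n$.*

**Definition 3.2.** *Data sets $(D_n)$* reveal intractability *among classes of games $(\mathcal G_n)$ if the following hold for all large $n$.*

1. *$D_n$ is computable in time $\mathrm{poly}(n)$, and some game in $\mathcal G_n$ rationalizes it.*
2. *Given any $G\in\mathcal G_n$ that rationalizes $D_n$, and any Pure-Circuit instance $I$ with at most $n$ nodes, a randomized polynomial-time algorithm outputs a menu $B$, an accuracy $\varepsilon>0$ and a polynomial-time decoding map. With probability at least $1/2$, every $\varepsilon$-equilibrium of $G|B$ decodes to a solution of $I$.*

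Such data have no tractable sequence of rationalizations $G_n\in\mathcal G_n$ unless $\mathrm{PPAD}\subseteq\mathrm{FP/poly}$. To see this, hardwire $G_n$ and its advice. Solutions of $I$ can be checked, so repetition makes the failure probability exponentially small. One choice of random bits then works for all instances with at most $n$ nodes.

For networks, it is essential that the menu be random or depend on $G$, because any one menu can be made easy. Given the menu, repeatedly fix each free player whose rule is determined by the pinned and fixed players. For each remaining player $i$, the rule equals 0 on some number $c_0>0$ of the remaining assignments to its arguments, and equals 1 on $c_1>0$ of them. Set $\Delta_i=c_0$ where $f_i=1$ and $\Delta_i=-c_1$ where $f_i=0$. Uniform mixing by the remaining players is then an equilibrium. Our task is to show that the analyst cannot do this for all menus at once.

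## 4 Revealing Intractability When the Graph Is Known

We first show how to simulate the gates of Pure-Circuit in any game whose gains have the right signs. We then classify best-response rules and apply the construction to specific families of succinct games.

### 4.1 General Graphical Games

Fix a network whose rules have at most $k$ arguments, a graphical game $G$ with stakes $U\geq 1$, and a menu $B$. The graph of $G$ may contain edges that the network does not use.

**Property 1.** *For every free player $i$ and every $\mathbf a\in B$, we have $\Delta_i(\mathbf a)\ge1$ if $f_i(\mathbf a)=1$, and $\Delta_i(\mathbf a)\le-1$ if $f_i(\mathbf a)=0$.*

In this section and the next, we set

$$\eta=\frac1{4kU},\qquad \varepsilon=\frac\eta2. \tag{1}$$

Given an $\varepsilon$-equilibrium $\mathbf p$, the *value* of player $i$ is 0 if $p_i\le\eta$, is 1 if $p_i\ge1-\eta$, and is $\bot$ otherwise. A player with value 0 or 1 is *decided*.

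**Lemma 4.1.** *Assume Property 1. If the values of the decided arguments of a free player $i$ force $f_i=c$, then $p_i=c$.*

*Proof.* Suppose $c=1$; the other case is symmetric. With probability at least $1-k\eta$, all decided arguments play their values, and the gain is at least 1. Otherwise it is at least $-U$. Hence $\Delta_i(\mathbf p)\ge1-k\eta(1+U)\ge1/2>\varepsilon$. □

We say that a player *computes* a copy, NOT, AND, OR or NOR of some inputs if, when free, it takes the correct value whenever the decided inputs determine that value. By Lemma 4.1, this can be arranged through intermediate free players, using chains of copies, binary trees and De Morgan's laws.

Logical gates alone allow every player to be undecided. The following gadget prevents this.

**Purifiers.** A *purifier of width $K$* has an input player $x$, players $y_j,z_j,g_j$ for $j\in[K]$, and two outputs $o^\vee,o^\wedge$.

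- Player $y_j$ computes a copy of $x$, and $z_j$ computes a copy of $y_j$.
- The *probe* $g_j$ has the rule $x\wedge y_j$, with no intermediate players.
- Player $o^\vee$ computes the OR of all the $g_j$ and $z_j$, and $o^\wedge$ computes the AND of all the $g_j$.

To *set* the purifier to $J\subseteq[K]$, we pin $y_j$ to 1 and $z_j$ to 0 for each $j\in J$. The other players named above are free.

Let $S$ be a set of players, containing no $y_j$, with the following property. Every neighbor of $g_j$ other than $y_j$ either lies in $S$ or is pinned to an action that does not depend on how any purifier is set. Let $P_j(\mathbf s)$ be the gain of $g_j$ when $y_j$ plays 1 and the players in $S$ mix according to $\mathbf s\in[0,1]^S$. This is a multilinear polynomial that does not depend on $J$. We call $J$ *missing* if there is no $\mathbf s\in[0,1]^S$ with

$$J=\{j:P_j(\mathbf s)\le\varepsilon\}. \tag{2}$$

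**Lemma 4.2.** *Assume Property 1, and let a purifier be set to a missing $J$. In every $\varepsilon$-equilibrium, the values of $x,o^\vee,o^\wedge$ satisfy the PURIFY constraint.*

*Proof.* Suppose $x$ has value $c\in\{0,1\}$. Every free $y_j$ and $z_j$ then has value $c$. Every pinned $y_j$ has value 1, so every probe has value $c$. Every pinned $z_j$ has value 0, so both outputs have value $c$.

Now suppose, for a contradiction, that both outputs are undecided. A probe with value 1 would decide $o^\vee$, and a probe with value 0 would decide $o^\wedge$. So all probes mix, and

$$|\Delta_{g_j}(\mathbf p)|\le\varepsilon\qquad\text{for all }j. \tag{3}$$

Let $\mathbf s$ be the restriction of $\mathbf p$ to $S$. If $j\in J$, then $y_j$ plays 1, and (3) gives $P_j(\mathbf s)\le\varepsilon$.

If $j\notin J$, then $y_j$ does not have value 1, since otherwise $z_j$ and $o^\vee$ would. Thus $1-p_{y_j}>\eta$. When $y_j$ plays 0, the gain of $g_j$ is at most $-1$. Therefore

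$$-\varepsilon\le\Delta_{g_j}(\mathbf p)\le p_{y_j}P_j(\mathbf s)-(1-p_{y_j}).$$

It follows that $p_{y_j}P_j(\mathbf s)>\eta-\varepsilon=\varepsilon$, and so $P_j(\mathbf s)>\varepsilon$. We have derived (2), although $J$ is missing. □

**Lemma 4.3.** *If $K>2^{|S|}$, a missing set exists and can be computed from the $P_j$ in polynomial time.*

*Proof.* The multilinear polynomials on $S$ form a space of dimension $2^{|S|}$. Gaussian elimination therefore finds an identity $\sum_jc_j(P_j-\varepsilon)=0$ in which some $c_j$ is positive. Let $J=\{j:c_j\le0\}$. At a point satisfying (2), every term of the sum would be nonnegative and at least one would be positive. Hence $J$ is missing. □

### 4.2 A Dichotomy for Best-Response Rules

Let $F$ be a finite set of Boolean functions. An *$F$-network* takes its rules from $F$. In this subsection, the neighbors of a player are exactly its arguments. A function is *monotone* if it is nondecreasing in every argument, and *affine* if it is the parity of some of its arguments or the negation of such a parity.

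**Theorem 4.4.**

1. *Suppose the functions in $F$ are all monotone or all affine. Then the data of every $F$-network have a rationalization on the same graph in which an exact equilibrium of any subgame can be found in polynomial time.*
2. *Otherwise, there are $F$-networks of bounded degree whose data reveal intractability among all games on the same graph. The reduction is deterministic.*

*Proof.* For the first part, give player $i$ payoff 1 if $a_i=f_i(\mathbf a)$ and 0 otherwise. Fix a menu.

If the rules are monotone, start all free players at 0 and repeatedly switch to 1 a free player whose rule equals 1. No player ever wants to switch back, so the process ends at a pure equilibrium.

If the rules are affine, repeatedly fix to its best response any free player whose parity involves only pinned and fixed players. Let all remaining players mix uniformly. The parity of each remaining player involves another remaining player, so it is a uniform bit and the player is indifferent.

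For the second part, we extract two gates from $F$, as in Post's completeness criterion [19]. A non-monotone function becomes NOT when all but one of its arguments are suitably pinned. For a non-affine function, consider its polynomial over $\mathbb F_2$ and choose a monomial that is minimal among those of degree at least two. Keep two of its variables, pin its other variables to 1, and pin all remaining arguments to 0. The restriction has degree two, so it has the form

$$c\oplus\big((a\oplus\alpha)\wedge(b\oplus\beta)\big) \tag{4}$$

for constants $c,\alpha,\beta$. To supply the pinned arguments, give each gate $k+1$ auxiliary players of its own, where $k$ is the largest arity in $F$. They follow arbitrary rules from $F$ on one another and are pinned in all menus of the reduction.

These two gates let us compute copies, AND, OR and NOR. For the probes we use (4) itself. It becomes $x\wedge y_j$ after we rename the two actions of $x$, $y_j$ and $g_j$ where needed. We compensate for the renaming by inserting NOT gates on the other connections of these players.

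The network contains $n$ NOR gates and $n$ purifiers of width 3, joined by a switchboard. For every gate output and every gate input, there is a *relay* player that computes a copy of the output. Each gate input computes the OR of its relays. Using binary trees for the copies and the ORs, we obtain $O(n^2)$ players and bounded degree. Let $D_n$ be the data of this network.

Now take a rationalization $G$ on this graph and an instance $I$. Property 1 holds on every menu. Assign the gates of $I$ to distinct gates of the network, and pin to 0 every relay that does not correspond to a connection of $I$. Each gate input in use then computes a copy of the appropriate output.

Apart from auxiliary players, the neighbors of a probe $g_j$ are $x$ and $y_j$. We may thus take $S=\{x\}$ and set each purifier to a missing set by Lemma 4.3. By Lemmas 4.1 and 4.2, the values of the gate outputs in any $\varepsilon$-equilibrium solve $I$. □

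### 4.3 Popular Succinct Games

**Undirected Graphical Games.** On an undirected graph, as in [14], the gain of a probe may also depend on the players who read it. We handle this by letting all probes of a purifier share their readers. Use the network above with ordinary copy, AND, OR and NOR rules, and with purifiers of width 9. Let $o^\vee$ and $o^\wedge$ read their 18 and 9 arguments directly. Let $H$ be the underlying undirected graph, which has bounded degree, and take the data of the network on $H$.

The neighbors of $g_j$ are now $y_j$ and the members of $S=\{x,o^\vee,o^\wedge\}$. Since $9>2^3$, Lemma 4.3 applies, and the rest of the proof is unchanged.

**Polymatrix and Hypergraphical Games.** Every rule in the preceding construction is a linear threshold function. Its data are therefore rationalized by a game whose gains are sums of one-neighbor terms, which is a polymatrix game on $H$. Every polymatrix game on $H$ is a graphical game on $H$, so all polymatrix rationalizations on $H$ are hard. The same applies to hypergraphical games whose hyperedges are the cliques of $H$.

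**Public Goods Games.** In a best-shot public goods game on a directed graph [17], a player wants to contribute exactly when none of its neighbors does. This rule is NOR, which on two arguments is neither monotone nor affine. Theorem 4.4 applies, however costs and benefits vary across players and situations.

We have shown the following.

**Theorem 4.5.** *In each of these classes, there are data on a known graph of bounded degree that reveal intractability.* □

## 5 Revealing Intractability When the Graph Is Unknown

An analyst who chooses the graph can attack the preceding proof. She can let each probe depend on a different mixing player, so that no small set $S$ exists. She can also use payoff tables much larger than the data set, and change the rules on joint actions that were never observed. We defeat both attacks by hiding the circuit at a random location in a larger network.

We need the following form of Warren's bound [22], stated in [15, Theorem 6.2.1]. For $K\ge v\ge2$, any $K$ real polynomials of degree at most $d$ in $v$ variables realize at most $(50dK/v)^v$ sign vectors in $\{-,0,+\}^K$.

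**Theorem 5.1.** *There are data sets $D_n$ on $\mathrm{poly}(n)$ two-action players with the following properties.*

1. *A graphical game with at most two neighbors per player rationalizes $D_n$.*
2. *The data reveal intractability among all graphical games with at most $n$ neighbors per player, on any graph and with any payoffs.*
3. *The distribution of the menu in the reduction does not depend on the game.*

A player with more than $n$ neighbors has a payoff table with more than $2^n$ entries. The theorem therefore covers every sequence of graphical games of polynomial size.

*Proof.* **The network.** Let $R=n^6$. For each $r\in[R]$ there is a *hub* $h_r$. For each $(r,t)\in[R]^2$ there is a player $y_{r,t}$ whose rule copies $h_r$, and a player $g_{r,t}$ with rule $h_r\wedge y_{r,t}$. We call all of these players *terminals*.

Each hub has its own balanced binary tree $T_r$ of additional players, with one leaf per terminal. A leaf copies its terminal, an internal player takes the OR of its children, and $h_r$ negates the root. Let $\lambda=O(\log n)$ bound the number of players on a path from a leaf to a root.

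The *tag* of $h_r$ and of every member of $T_r$ is $r$. The tag of $y_{r,t}$ and $g_{r,t}$ is $t$.

**The data.** A *patch* is a union of at most ten terminals and at most ten leaf-to-root paths. A joint action is *sparse* if all players who play 1 lie in a single patch. There are polynomially many patches, each with $O(\log n)$ players, so there are polynomially many sparse joint actions.

For every player $i$ and every sparse $\mathbf a$, the data set $D_n$ pins the other players to $\mathbf a_{-i}$ and records that $i$ plays $f_i(\mathbf a)$. Paying each player 1 for following its rule and 0 otherwise rationalizes these data. This proves the first claim.

**The circuit.** Fix a rationalization $G$ with at most $n$ neighbors per player, and an instance $I$. Replace each PURIFY gate of $I$ by a purifier of width $K=n$ whose input $x$ is a fresh copy of the gate's input. Let each $y_j$ copy $x$ directly. Build everything other than the $y_j$ and $g_j$ from NOR gates with two, possibly equal, inputs.

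Call each NOR gate and each pair $(y_j,g_j)$ a *unit*. There are $q=O(n^2)$ units. Give each unit $v$ an independent uniform label $\ell_v\in[R]$, and place the units in the network as follows.

- A pair $v$ in the purifier with input $x$ is placed at $y_{\ell_x,\ell_v}$ and $g_{\ell_x,\ell_v}$. These two players form its *block*.
- A NOR unit $v$ is placed at $h_{\ell_v}$. Its block consists of this hub and the paths in $T_{\ell_v}$ from the leaves that copy its inputs to the root.

Each block has at most $2\lambda+1$ players, all tagged with the label of its unit. The block of $v$ is determined by the labels of a set $\mathrm{Dep}(v)$ of at most five units. For a pair, this set is $\{v,x\}$. For a NOR unit, it consists of $v$, the units containing its inputs, and the unit $x$ of any input that belongs to a pair.

**The menu.** Pin all players outside the blocks to 0. Set each purifier to an independent uniformly random $J\subseteq[K]$, and leave the other players in blocks free. This does not use $G$, which proves the third claim. We take $\varepsilon$ as in (1), with $k=2$.

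**Most placements avoid the extra edges.** Call the labels *good* if they are distinct and, whenever $w\notin\mathrm{Dep}(v)$, no player in the block of $v$ has a neighbor in $G$ with tag $\ell_w$.

For such $v$ and $w$, the block of $v$ is independent of $\ell_w$. Its players have at most $(2\lambda+1)n$ neighbors in total. By a union bound, the labels fail to be good with probability at most

$$\frac{q^2\big(1+(2\lambda+1)n\big)}{R}=O\!\left(\frac{\log n}{n}\right).$$

Fix good labels from now on.

**Property 1 holds.** Let $i$ be a player in the block of $v$, and let $\mathbf a$ belong to the menu. Obtain $\mathbf a'$ by changing to 0 the actions of all players outside the blocks of $\mathrm{Dep}(v)$. Five blocks fit in a patch, so $\mathbf a'$ is sparse.

Since the labels are good, no neighbor of $i$ has changed its action. Hence $\Delta_i(\mathbf a)=\Delta_i(\mathbf a')$. Since the labels are distinct, every argument of $i$ that lies in a block lies in a block of $\mathrm{Dep}(v)$. Hence $f_i(\mathbf a)=f_i(\mathbf a')$. The observation of $i$ at $\mathbf a'$ now shows that the integer $\Delta_i(\mathbf a)$ has the required strict sign.

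By Lemma 4.1, each free hub computes the NOR of its intended inputs, because the rest of its tree is pinned to 0.

**Most settings are missing.** Consider a purifier with input $x$, and let $S$ be the block of $x$. A neighbor of its probe $g_j$ is either $y_j$, or a member of $S$, or a player outside all blocks. Thus $S$ is as required in Section 4.1, and the polynomials $P_j$ are determined by $G$ and the labels.

The polynomials $P_j-\varepsilon$ have $|S|$ variables and degree at most $|S|$. For large $n$ we have $2\le|S|\le2\lambda+1\le K$. By Warren's bound, at most

$$(50K)^{|S|}=2^{O(\log^2n)}$$

of the $2^n$ sets $J$ have the form (2). There are at most $n$ purifiers, so with probability $1-o(1)$ all of them are set to missing sets.

In that case, Lemmas 4.1 and 4.2 show that in every $\varepsilon$-equilibrium, the values of the hubs representing the nodes of $I$ form a solution. □

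With two actions per player, some restriction on the structure is needed. Without one, there is always an explanation that can be solved in nearly polynomial time.

**Proposition 5.2.** *Every rationalizable data set with $L$ observations of $N$ two-action players has a rationalization whose payoffs can be evaluated in polynomial time, and whose subgames can be solved to accuracy $\varepsilon$ in time $(LN)^{O(\log\log LN)}\,\mathrm{poly}(\log(1/\varepsilon))$.*

*Proof.* The observations consistently orient at most $LN$ edges of the cube $\{0,1\}^N$ toward the endpoint that the deviating player prefers. Orient every other edge toward its endpoint of even parity. Let $u_i(\mathbf a)$ be 1 if the edge at $\mathbf a$ in direction $i$ points to $\mathbf a$, and 0 otherwise. This game rationalizes the data, and all but at most $LN$ even joint actions are pure equilibria of it.

Consider a menu with $r\ge1$ free players. If $2^{r-1}>LN$, we find a pure equilibrium by checking $LN+1$ of its even joint actions.

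Otherwise $r\le1+\log_2(LN)$. The equilibria are the solutions of $O(r)$ polynomial inequalities of degree at most $r$ in $r$ variables. Renegar's algorithm [20] approximates a solution to within $2^{-t}$ in time $r^{O(r)}\mathrm{poly}(t)$. Rounding the coordinates that lie within $2^{-t}$ of 0 or 1 gives an $O(r2^{-t})$-equilibrium. □

## 6 Revealing Intractability in Two-Player Games

We now consider two players and assume no structure. Let $m$ be the size of the larger action set. The answer here depends on the stakes.

Allamigeon, Gaubert and Meunier [2, Proposition 1.5] give a polynomial-time algorithm for nonnegative bimatrix games with separated payoffs. It applies, in particular, if against every pure action of the opponent one action pays at least $2m$ times as much as any other.

**Proposition 6.1.** *Every rationalizable two-player data set has a rationalization with stakes at most $(2m)^m$ in which an exact equilibrium of any subgame can be found in polynomial time.*

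*Proof.* Against each action of the opponent, the strict preferences revealed by the data are acyclic. Extend them to a linear order, and pay $(2m)^r$ for the $r$-th worst action. Every subgame then satisfies the condition above. □

In this explanation, each step up a player's ranking multiplies its payoff by $2m$. We show that extreme stakes are unavoidable.

We start from a system of equations that describes the divisible public goods games of Papadimitriou and Peng [17], who also related these games to win-lose games. We include a short hardness proof in the form we need. Write $a_+=\max(a,0)$.

**Lemma 6.2.** *There is a constant $\delta\in(0,1)$ with the following property. Given a Pure-Circuit instance with at most $n$ nodes, let $\nu=10n$. In polynomial time we can compute sets $E_i\subseteq[\nu]\setminus\{i\}$ of size at most two, such that every $\mathbf w\in\mathbb R_{\ge0}^\nu$ with*

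$$\Big|w_i-\Big(1-\sum_{j\in E_i}w_j\Big)_+\Big|\le\delta\qquad\text{for all }i \tag{5}$$

*decodes to a solution.*

*Proof.* First take $\delta=0$. One variable computes $\sigma(a)=(1-a)_+$. Using two copies of $\sigma(\sigma(a))$, four variables compute $\tau(a)=(1-2a)_+$. Let

$$\varphi=\tau\circ\tau,\qquad\psi=\sigma\circ\varphi\circ\sigma.$$

Then $\varphi(a)=0$ for $a\le1/4$ and $\varphi(a)=1$ for $a\ge1/2$. Likewise $\psi(a)=0$ for $a\le1/2$ and $\psi(a)=1$ for $a\ge3/4$.

Represent a NOR gate by $\varphi((1-a-b)_+)$, and the outputs of a PURIFY gate by $\varphi(a)$ and $\psi(a)$. This uses at most ten variables per node. We pad with variables that have $E_i=\emptyset$.

Decode numbers at most $1/8$ as 0, numbers at least $7/8$ as 1, and all others as $\bot$. Whenever the decoded inputs prescribe an output, the formulas give exactly that output. Moreover, one of $\varphi(a)$ and $\psi(a)$ is always exactly 0 or 1.

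Each formula is a composition of a bounded number of Lipschitz maps. Under (5), each output is therefore within $O(\delta)$ of its formula evaluated at the actual inputs. We choose $\delta$ so that this error is at most $1/8$. □

**Theorem 6.3.** *For every fixed $\gamma\in(0,1)$, there are two-player data sets that reveal intractability among all games with stakes at most $2^{m^{1-\gamma}}$. The reduction is deterministic.*

*Proof.* **The data.** Let $\nu=10n$ and $\theta=\delta/(2\nu)$. Choose an integer $M=\mathrm{poly}(n)$ with $M^\gamma>2\nu^4/\theta$.

Every action consists of a *type* and a *level* in $[M]$. A column type is an index $j\in[\nu]$. A row type is a pair $(i,E)$ with $i\in[\nu]$, $E\subseteq[\nu]\setminus\{i\}$ and $|E|\le2$. Thus $M\le m\le\nu^3M$. Writing $b=m^{1-\gamma}$, we have

$$\frac{2\nu b}{\theta M}\le\frac{2\nu^4}{\theta M^\gamma}<1. \tag{6}$$

When types $(i,E)$ and $j$ meet, the row *loses* if $j\in E\cup\{i\}$ and *wins* otherwise. The column wins if $j=i$ and loses otherwise, as in an imitation game [16].

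In the *reference game*, an action at level $s$ earns $s$ when it wins and $-s$ when it loses. For each pinned action of one player, and each pair of actions of the other with different reference payoffs, the data record the choice of the better one. The reference game rationalizes these data. Its stakes are $2M$, which is at most $2^b$ for large $n$.

**Finding good levels.** Fix any rationalization with stakes at most $2^b$. Fix a player and an action of its opponent. Among the player's actions at level $s$, let $d_s$ be the lowest winning payoff minus the highest losing payoff. Let $e_s$ be the highest winning payoff minus the lowest losing payoff. The data imply

$$1\le d_1\le e_1\le d_2\le e_2\le\dots\le d_M\le e_M\le2^b.$$

Hence $\prod_s(e_s/d_s)\le2^b$. Call level $s$ *bad* against this opposing action if $e_s>(1+\theta)d_s$. At most $b/\log_2(1+\theta)\le b/\theta$ levels are bad.

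Take the sets $E_i$ from Lemma 6.2. For $(s,t)\in[M]^2$, consider the $\nu\times\nu$ menu that contains the row types $(i,E_i)$ at level $s$ and all column types at level $t$.

Choose $(s,t)$ uniformly. The probability that $s$ is bad against some column of this menu is at most $\nu b/(\theta M)$. The same bound holds for $t$ against the rows. By (6), some pair $(s,t)$ avoids both events, and we find it by enumeration.

In this menu, the payoffs of the row and column players can be written as

$$\alpha_j-\beta_jC_{ij}\qquad\text{and}\qquad\alpha'_i+\beta'_iC'_{ij}.$$

Here $\alpha_j$ is the highest row payoff at level $s$ against column $j$, and $\beta_j\ge1$ is the corresponding gap $d_s$. Similarly, $\alpha_i'$ is the lowest column payoff at level $t$ against row $i$, and $\beta_i'\ge1$ is the corresponding gap $d_t$. Since the levels are not bad:

- $C_{ij}\in[1,1+\theta]$ if $j\in E_i\cup\{i\}$, and $C_{ij}\in[0,\theta]$ otherwise;
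- $C'_{ij}\in[1,1+\theta]$ if $j=i$, and $C'_{ij}\in[0,\theta]$ otherwise.

**Decoding.** Let $(\mathbf p,\mathbf q)$ be a $\theta$-equilibrium of this subgame. Put $x_i=\beta_i'p_i$ and $y_j=\beta_jq_j$. Their sums $X$ and $Y$ are at least 1. The column player seeks to maximize $\sum_ix_iC'_{ij}$, and the row player seeks to minimize $(C\mathbf y)_i$.

Some column scores at least $X/\nu$, while a column $j$ with $p_j=0$ scores at most $\theta X$. Since $X/\nu>2\theta X\ge\theta X+\theta$, such a column is not played. Thus $y_j>0$ implies $p_j>0$.

Let $\mu=\min_i(C\mathbf y)_i$ and $z_i=y_i+\sum_{j\in E_i}y_j$. We have $z_i\le(C\mathbf y)_i\le z_i+\theta Y$. If $y_i>0$, then row $i$ is played, and so $(C\mathbf y)_i\le\mu+\theta$. It follows that

$$z_i\ge\mu-\theta Y\ \text{ for all }i,\qquad z_i\le\mu+\theta Y\ \text{ if }y_i>0. \tag{7}$$

Applying the second inequality to the largest $y_i$ gives $\mu\ge Y/\nu-\theta Y\ge Y/(2\nu)$. Hence $\theta Y/\mu\le\delta$.

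Let $\mathbf w=\mathbf y/\mu$. By (7), the sum $w_i+\sum_{j\in E_i}w_j$ is always at least $1-\delta$, and it is at most $1+\delta$ when $w_i>0$. These two inequalities imply (5), and Lemma 6.2 yields a solution of the instance. □

The bound on the stakes is needed only because the observations are strict and pure. Suppose mixed observations are also allowed, as in [14]. A player who mixes against a pinned opponent reveals an exact tie. Taking $M=1$ and recording all ties of the reference game forces $e_1=d_1$, so every rationalization is hard. That case is essentially the known hardness of win-lose games [1]. Theorem 6.3 shows that strict choices alone force near-ties, unless the stakes are enormous.

Finally, correlated equilibria can be computed in polynomial time in all the graphical and two-player games constructed here [18]. The same data that rule out a tractable Nash model are thus consistent with a tractable model of correlated play.
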